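# Sender-Guided Compression for Relay Networks with Relays-Transmitter Feedback

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study a discrete memoryless network with one sender, $N$ relays and one receiver, in which every relay feeds its output back to the sender. Assuming that the sender can reach every relay at some positive rate, we prove a single-letter achievable rate in which the sender chooses the relays' compressions jointly and coordinates their inputs. It includes the two-relay rates of Tebbi et al., the later feedback rates of Wu, and noisy network coding with partial decode-and-forward. It equals the capacity of a class of modulo-sum two-relay networks with nested relay observations. For every $m\ge2$, one such network has capacity $m$ bits, while these earlier rates and the capacity without feedback are all at most $1+\log_2 m$ bits.

## I. INTRODUCTION

Cover and El Gamal [1] determined the capacity of the relay channel when the receiver feeds back to the relay. When only the relay feeds back to the sender, the capacity is unknown in general. Gabbai and Bross [2] used such feedback to let the sender learn the relay's compression index and help transmit it. Tebbi, Ahmadian Attari, Mirmohseni and Aref [3] extended this approach to two relays. Their main result, [3, Theorem 2], combines compress-and-forward with partial decode-and-forward, using independent relay inputs.

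Stronger bounds are now available for any number of relays. Without feedback, Lee and Chung [7] unified noisy network coding [4], [5] and distributed decode-forward [6]. With feedback, the most general single-letter rate that we know is due to Wu [8, Theorem 3], whose relay inputs are independent given a commonly decoded variable. Wu also points out that distributed decode-forward cannot use feedback, because its encoder plans the whole transmission in advance. In all these schemes, a relay's compression depends only on what that relay has observed or decoded.

Here we remove that restriction. The sender sees all relay outputs, so it can choose descriptions that depend on all of them and on its own input. It then supplies each relay with the information needed to recover its description. Transmission is planned in long stages, and the feedback from one stage is used to plan the next. This gives an achievable rate for connected $N$-relay networks (Theorems 1 and 2) that includes those of [3], [7] and [8]. It also gives a capacity theorem for a class of two-relay networks (Theorem 3). The gain over the earlier rates is unbounded, even as a ratio (Theorem 4).

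Several ingredients have precedents. Shayevitz and Wigger [9] let a broadcast sender describe fed-back outputs to receivers that have side information. Closest to our compression step is the work of Kosut, Effros and Langberg [10]. There, an external facilitator with a dedicated link helps a single relay choose a compression that depends on signals the relay does not see. Our proof uses the random binning method of Yassaee, Aref and Gohari [11], and an outer code as in [12]. The networks of Theorem 3 extend the modulo-sum relay channel of [13], and their rate constraints are related to cascade source coding [14].

Section II defines the model, Section III states the results, Section IV proves them, and Section V concludes.

## II. PRELIMINARIES AND DEFINITIONS

All alphabets are finite and logarithms are to base 2. For an index set $\mathcal A$, we write $U_{\mathcal A}=(U_j)_{j\in\mathcal A}$ and $r(\mathcal A)=\sum_{j\in\mathcal A}r_j$. An auxiliary variable without a subscript denotes the whole family.

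*Definition 1:* An $N$-relay network is a memoryless channel $p(y_0,y|x)$ with inputs $X=(X_0,X_1,\dots,X_N)$, receiver output $Y_0$, and relay outputs $Y=(Y_1,\dots,Y_N)$. Note that $Y$ does not contain $Y_0$. With relays-transmitter feedback, the sender's input $X_0$ at time $i$ is a function of the uniform message and $Y^{i-1}$. The input of relay $k$ at time $i$ is a function of $Y_k^{i-1}$. The receiver decodes from $Y_0^n$ and does not transmit. A rate is achievable if codes of that rate have average error probability tending to zero. The capacities with and without feedback are $C_{\rm fb}$ and $C_{\rm nf}$.

*Definition 2:* Node $l\in\{0,\dots,N\}$ has a link to relay $k\ne l$ if all other inputs can be fixed so that the channel from $X_l$ to $Y_k$ has positive capacity. A relay is *reachable* if a chain of links leads to it from the sender. The network is *connected* if every relay is reachable.

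A *random bin index of rate* $\rho\ge0$ is the image of a length-$n$ sequence under a uniformly random map into a set of size $\lceil2^{n\rho}\rceil$. Different indices use independent maps, and $h$ denotes the collection of all maps.

## III. MAIN RESULTS

We use triples of auxiliary variables $\Theta_j=(V_j,U_j,W_j)$. A relay knows $V_j$ before a block and decodes $U_j$ after it. The description $W_j$ is chosen by the sender once the feedback has arrived. Put $T=(X,V,U)$, and consider p.m.fs of the form

$$p(t)\,p(y_0,y|x)\,p(w|t,y).\tag{1}$$

Given numbers $r_j\ge0$, define for each set $\mathcal A$ of indices

$$\Delta(\mathcal A)=H(V_{\mathcal A},U_{\mathcal A})+H(W_{\mathcal A}|T,Y)-r(\mathcal A),\tag{2}$$

$$f(\mathcal A)=I(T;W_{\mathcal A},Y_0|V_{\mathcal A},U_{\mathcal A})-I(W_{\mathcal A^c};Y|T,W_{\mathcal A},Y_0)+\Delta(\mathcal A).\tag{3}$$

*Theorem 1:* Consider a connected $N$-relay network with relays-transmitter feedback. Take a p.m.f (1) with one triple $\Theta_k$ for each relay, where $X_k$ is a function of $V_k$, and let

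$$r_k=H(V_k)+H(U_k,W_k|V_k,Y_k).\tag{4}$$

Then every rate $R<\min_{\mathcal A\subseteq\{1,\dots,N\}}f(\mathcal A)$ is achievable, provided that

$$\Delta(\mathcal A)\ge0\quad\text{for all }\mathcal A.\tag{5}$$

*Remark 1:* For two relays,

$$\Delta(\{k\})=I(U_k;Y_k|V_k)-I(W_k;T,Y|V_k,U_k,Y_k),$$

$$\Delta(\{1,2\})=\Delta(\{1\})+\Delta(\{2\})-I(V_1,U_1;V_2,U_2)-I(W_1;W_2|T,Y).$$

Thus $\Delta$ is the rate delivered to a set of relays, less the cost of guiding and correlating them. All the subtracted terms vanish for the p.m.fs allowed in [3].

*Remark 2:* Relays that only compress their own outputs need not be reachable. Precisely, suppose that for a set $\mathcal L$ of relays, $U_{\mathcal L}$ is constant, the $V_k$ with $k\in\mathcal L$ are mutually independent, and $p(w_{\mathcal L}|t,y)=\prod_{k\in\mathcal L}p(w_k|v_k,y_k)$. Then Theorem 1 holds if the relays outside $\mathcal L$ are reachable.

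The next theorem allows several relays to share a triple. We call the indices of the triples *layers*.

*Theorem 2:* Consider a connected $N$-relay network with relays-transmitter feedback. Let $\mathcal J$ be a finite nonempty set of layers, and let relay $k$ hold the layers $\mathcal J_k\subseteq\mathcal J$. Take a p.m.f (1) in which $X_k$ is a function of $V_{\mathcal J_k}$ for each relay $k$. Suppose that the numbers $r_j\ge0$ satisfy (5) and that, for every $k$ and every $\mathcal E\subseteq\mathcal J_k$,

$$\begin{aligned}r(\mathcal E)\ge{}&H(V_{\mathcal E}|V_{\mathcal J_k\setminus\mathcal E})+H(U_{\mathcal E}|U_{\mathcal J_k\setminus\mathcal E},V_{\mathcal J_k},Y_k)\\&+H(W_{\mathcal E}|W_{\mathcal J_k\setminus\mathcal E},U_{\mathcal J_k},V_{\mathcal J_k},Y_k).\end{aligned}\tag{6}$$

Then every rate $R<\min_{\mathcal A\subseteq\mathcal J}f(\mathcal A)$ is achievable.

Theorem 1 is the case $\mathcal J=\{1,\dots,N\}$ and $\mathcal J_k=\{k\}$, with equality in (6).

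*Proposition 1:* The following inclusions hold.

(a) On every two-relay network, Theorem 1 with Remark 2 includes the rates of [3, Theorems 1 and 2].

(b) On every connected network, Theorem 2 includes the rates of [8, Theorems 1–3], and Theorem 1 includes the rate of [7, Theorem 1]. These results are specialized here to Definition 1, with no input, feedback or auxiliary variable at the receiver.

We next define a *nested modulo-sum network*. Let $G$ be a finite abelian group. At each time a fresh pair $(Z,S)$ is drawn, independently of the inputs, with $Z\in G$ and an arbitrary joint p.m.f. Let $\tilde S$ be a function of $S$. The sender's input is $X_0=(X',E_1,E_2)$ with $X'\in G$, and the outputs are

$$Y_1=(E_1,\tilde S),\qquad Y_2=(E_2,S),\qquad Y_0=(X'+Z,X_1,X_2).$$

The alphabets of $E_k$ and $X_k$ have sizes $2^{F_k}$ and $2^{C_k}$, where $F_k>0$ and $C_k\ge0$. In particular, the network is connected.

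*Theorem 3:* The feedback capacity of a nested modulo-sum network is

$$C_{\rm fb}=\sup\big\{\log|G|-H(Z|Q_1,Q_2)+\rho_1+\rho_2\big\},\tag{7}$$

where the supremum is over p.m.fs $p(z,s)p(q_1,q_2|s)$ and numbers $\rho_1,\rho_2\ge0$ such that

$$\begin{aligned}\rho_1+I(Q_1;S|\tilde S)&\le F_1,&\qquad\rho_1+I(Q_1;S)&\le C_1,\\ \rho_2&\le F_2,&\rho_2+I(Q_2;S|Q_1)&\le C_2.\end{aligned}\tag{8}$$

*Theorem 4:* For every integer $m\ge2$ there is a nested modulo-sum network with the following properties.

(a) $C_{\rm fb}=m$, and Theorem 1 attains this value.

(b) $C_{\rm nf}\le1+\log m$.

(c) Every choice in Theorem 2 for which $W_{\mathcal J_1}-(T,Y_1)-Y_2$ is a Markov chain has $\min_{\mathcal A}f(\mathcal A)\le1+\log m$. In particular, all the earlier rates in Proposition 1 are at most $1+\log m$.

*Remark 3:* By (c), the gain comes from letting one relay's description depend on the other relay's output. By (b), it holds against every scheme that does not use feedback.

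## IV. PROOFS

We first bin i.i.d. sequences in an ideal experiment, and then show that the network can imitate this experiment. Expanding (3), and using the Markov chain $W-(T,Y)-Y_0$, gives an identity used throughout:

$$f(\mathcal A)=H(\Theta_{\mathcal A}|Y_0)-r(\mathcal A)+I(T;Y_0)-I(W;Y|T,Y_0).\tag{9}$$

We also need three facts about binning. Part (b) below is from [11], and part (c) is the Slepian–Wolf theorem [15, Ch. 10].

*Lemma 1:* Take $n$ i.i.d. copies of $(D,\Phi_1,\dots,\Phi_q)$, and let $K_i$ be a random bin index of $\Phi_i^n$ of rate $\rho_i$. Below, $\mathcal I$ ranges over subsets of $\{1,\dots,q\}$.

(a) $H(K|D^n,h)\ge n\min_{\mathcal I}[H(\Phi_{\mathcal I}|D)+\rho(\mathcal I^c)]-o(n)$.

(b) If $\rho(\mathcal I)<H(\Phi_{\mathcal I}|D)$ for all nonempty $\mathcal I$, then $K$ is uniform and independent of $(D^n,h)$, up to $o(1)$ in total variation.

(c) If $\rho(\mathcal I)>H(\Phi_{\mathcal I}|\Phi_{\mathcal I^c},D)$ for all nonempty $\mathcal I$, then $\Phi^n$ can be recovered from $(K,D^n,h)$ with error probability $o(1)$.

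*Proof of (a) and (b):* Let $\nu_i=\lceil2^{n\rho_i}\rceil$. Two values of $\Phi^n$ that agree exactly in the components $\mathcal I$ receive the same indices with probability $\prod_{i\notin\mathcal I}\nu_i^{-1}$. Jensen's inequality, applied to the average over $h$, therefore gives

$$H(K|D^n,h)\ge-\mathbb E\log\sum_{\mathcal I}p(\Phi^n_{\mathcal I}|D^n)\prod_{i\notin\mathcal I}\nu_i^{-1}.$$

Each $-\frac1n\log p(\Phi_{\mathcal I}^n|D^n)$ is an average of bounded i.i.d. variables with mean $H(\Phi_{\mathcal I}|D)$. Any fixed deviation from the mean has exponentially small probability, which proves (a). Under the hypothesis of (b), the same estimate gives

$$\sum_i\log\nu_i-H(K|D^n,h)\le\mathbb E\log\Big(1+\sum_{\mathcal I\ne\emptyset}p(\Phi^n_{\mathcal I}|D^n)\prod_{i\in\mathcal I}\nu_i\Big)\to0.$$

Pinsker's inequality completes the proof. ∎

*Proof of Theorems 1 and 2:* It suffices to prove Theorem 2. We use stages $s=0,\dots,\ell$, each with $B$ blocks of $n$ symbols. The numbers $\ell$ and $B$ stay fixed while $n\to\infty$.

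***Random coding:*** The ideal experiment, whose law we call $P$, is as follows. For each stage $s$ and block $b$, independently, let $(T,Y_0,Y,W)(s,b)$ consist of $n$ i.i.d. draws from (1). For $s\ge1$ and $j\in\mathcal J$, let $\Lambda_j(s)$ be a further independent sequence of $n$ uniform two-bit symbols. For $s\ge1$ define

$$\Gamma_j(s,0)=\big(\Lambda_j(s),V_j(s,1)\big),$$

$$\Gamma_j(s,b)=\big(V_j(s,b+1),\,U_j(s,b),\,W_j(s-1,b)\big),\qquad1\le b\le B,$$

where $V_j(s,B+1)$ is a constant. The *plan* for stage $s\ge1$ is

$$\Xi_s=\big(\Lambda(s),\,T(s,\cdot),\,W(s-1,\cdot)\big).$$

The *past* $\Pi_s$ consists of $T(0,\cdot)$, the plans $\Xi_1,\dots,\Xi_{s-1}$, and all outputs $(Y_0,Y)$ of stages $0,\dots,s-1$.

***Partitioning:*** For $s\ge1$ and $1\le b\le B$, let $K_j(s,b)$ be a random bin index of rate $r_j+1/B$. Its argument is the list of all $\Gamma_j(s',b')$ with $(s',b')\le(s,b)$ in lexicographic order. Let $M_s$ be a random bin index of $\Xi_s$ of rate $Br_*$, where

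$$r_*=H(T)+H(W|T,Y)-r(\mathcal J)\ge\Delta(\mathcal J)\ge0.$$

Write $K(s)$ for the family of all $K_j(s,b)$ in stage $s$.

*Claim:* Under $P$, the pair $(K(s),M_s)$ is uniform and independent of $(\Pi_s,h)$, up to $o(1)$ in total variation.

We check the hypothesis of Lemma 1(b), with $D^n=\Pi_s$. Let $\mathcal I$ be a nonempty set of stage-$s$ indices that does not contain $M_s$. Let $\mathcal A_b$ be the set of layers $j$ with $K_j(s,b')\in\mathcal I$ for some $b'\ge b$. The total rate of $\mathcal I$ is at most $|\mathcal A_1|+\sum_br(\mathcal A_b)$.

The arguments of these indices contain $\Lambda_{\mathcal A_1}(s)$ and, for every $b$, both $(V_{\mathcal A_b},U_{\mathcal A_b})(s,b)$ and $W_{\mathcal A_b}(s-1,b)$. These groups are independent given $\Pi_s$. Their conditional entropy, divided by $n$, is

$$2|\mathcal A_1|+\sum_{b=1}^B\big[r(\mathcal A_b)+\Delta(\mathcal A_b)\big].\tag{10}$$

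By (5), this exceeds the rate of $\mathcal I$.

If $\mathcal I$ contains $M_s$, its arguments contain all of $\Xi_s$, whose normalized conditional entropy is $2|\mathcal J|+B[r_*+r(\mathcal J)]$. The rate of $\mathcal I$ is at most $|\mathcal J|+B[r_*+r(\mathcal J)]$. This proves the claim.

***Encoding:*** We now describe the actual system. All nodes share $h$, $T(0,\cdot)$, and independent uniform values of all the $K_j(s,b)$. This common randomness will be removed at the end. The sender is also given independent uniform values $M=(M_1,\dots,M_\ell)$. In stage 0 the nodes transmit $X(0,\cdot)$.

Before stage $s\ge1$, the sender draws $\Xi_s$ from $P(\,\cdot\,|\Pi_s,h,K(s),M_s)$, choosing arbitrarily if no plan is consistent with the indices. It can do so because feedback gives it all of $\Pi_s$ except the outputs $Y_0$. By (1), the conditional law does not depend on those outputs.

The sender then delivers $\Gamma_j(s,0)$ to every relay holding layer $j$, using point-to-point codes along chains of links. This preamble has error probability $o(1)$. It takes at most $\kappa n$ channel uses, where $\kappa$ does not depend on $n$, $B$ or $\ell$. Its channel outputs are otherwise ignored.

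In block $b$ the sender transmits $X_0(s,b)$. Relay $k$ transmits the sequence determined by its estimate of $V_{\mathcal J_k}(s,b)$.

***Decoding:***

*At relay $k$:* After block $(s,b)$, the relay decodes $\Gamma_{\mathcal J_k}(s,b)$ from $K_{\mathcal J_k}(s,b)$. This gives it the sequence $V_{\mathcal J_k}(s,b+1)$ needed for the next block.

We analyze this step under $P$, assuming that the earlier steps were correct. The earlier arguments of $K_j(s,b)$ are then known, so $K_j(s,b)$ acts as a random bin index of $\Gamma_j(s,b)$. The relay's side information includes $(V_{\mathcal J_k},Y_k)(s,b)$ and $(V_{\mathcal J_k},U_{\mathcal J_k},Y_k)(s-1,b)$.

The three components of $\Gamma_j(s,b)$ belong to independent blocks. Hence, for a nonempty $\mathcal E\subseteq\mathcal J_k$, the conditional entropy in Lemma 1(c) is at most the right side of (6). The corresponding rate $r(\mathcal E)+|\mathcal E|/B$ is strictly larger. So under $P$, all relay decisions are correct with probability $1-o(1)$.

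To transfer this to the actual system, let $\tilde P$ be the law of a system in which the relays are made to transmit the inputs in the sender's plan. Both $P$ and $\tilde P$ generate, stage by stage, the indices, then the plan, then the outputs. They differ only in the conditional law of the indices. The claim, applied once for each stage, shows that they are within $o(1)$ in total variation.

The actual system agrees with $\tilde P$ until the first relay or preamble error, which occurs with probability $o(1)$. Therefore the actual law of $(M,K,\mathbf Y_0,h)$ is within $o(1)$ of its law under $P$. Here $\mathbf Y_0$ collects the receiver's outputs in all blocks.

*At the receiver:* We bound $I(M;K,\mathbf Y_0,h)$ in the actual system, where $H(M)\ge n\ell Br_*$. Since $M$ takes $2^{O(n)}$ values, replacing the actual law by $P$ changes $H(M|K,\mathbf Y_0,h)$ by $o(n)$. We have

$$H(M|K,\mathbf Y_0,h)=H(M,K|\mathbf Y_0,h)-H(K|\mathbf Y_0,h).\tag{11}$$

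Under $P$, the indices are functions of the plans and $h$, so

$$H(M,K|\mathbf Y_0,h)\le n\big[2\ell|\mathcal J|+(\ell+1)B\,H(T,W|Y_0)\big].\tag{12}$$

For the last term of (11) we use Lemma 1(a) with $D^n=\mathbf Y_0$. Put

$$\mu=\min_{\mathcal A}\big[H(\Theta_{\mathcal A}|Y_0)+r(\mathcal A^c)\big]\ge0.$$

Given a set $\mathcal I$ of the indices $K_j(s,b)$, let $\mathcal B_s$ be the set of layers that have an index in $\mathcal I$ from stage $s$ or later. For $s\ge1$, the arguments of $\mathcal I$ contain $\Theta_j(s,\cdot)$ whenever $j\in\mathcal B_{s+2}$. The complement of $\mathcal I$ contains all of $K_j(s,\cdot)$ whenever $j\notin\mathcal B_s$. Thus the bracket in Lemma 1(a) is at least

$$B\sum_{s=1}^{\ell}\big[H(\Theta_{\mathcal B_{s+2}}|Y_0)+r(\mathcal B_s^c)\big].$$

The sets $\mathcal B_s$ decrease with $s$, so $\mathcal B_s\ne\mathcal B_{s+2}$ for at most $2|\mathcal J|$ values of $s$. All terms are nonnegative, and hence

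$$H(K|\mathbf Y_0,h)\ge nB(\ell-2|\mathcal J|)\mu-o(n).\tag{13}$$

The system takes at most $n(\ell+1)(B+\kappa)$ channel uses. Let $n\to\infty$ and then $B,\ell\to\infty$. By (11)–(13), the mutual information per channel use is asymptotically at least

$$r_*-H(T,W|Y_0)+\mu=I(T;Y_0)-I(W;Y|T,Y_0)+\min_{\mathcal A}\big[H(\Theta_{\mathcal A}|Y_0)-r(\mathcal A)\big].$$

By (9), this equals $\min_{\mathcal A}f(\mathcal A)$.

Finally, given $R<\min_{\mathcal A}f(\mathcal A)$, fix $n,B,\ell$ so that the mutual information per channel use exceeds $R$. Repeating the system with fresh randomness creates a discrete memoryless channel from $M$ to $(K,\mathbf Y_0,h)$. An outer code for this channel achieves rate $R$. Some realization of the common randomness and the sender's randomness has error probability no larger than the average. Fixing it gives a deterministic code. ∎

*Proof of Remark 2:* Add a layer of constants with $r_j=0$, held by no relay. This changes neither $\Delta$ nor $f$.

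Before stage $s$, each relay $k\in\mathcal L$ draws its own part of the plan,

$$\Xi_{s,k}=\big(\Lambda_k(s),V_k(s,\cdot),W_k(s-1,\cdot)\big),$$

from its $P$-law given $(\Pi_s,h,K_k(s,\cdot))$. By the assumptions on $\mathcal L$, this law depends only on quantities known to relay $k$, and these parts are independent under $P$ given $(\Pi_s,h,K_{\mathcal L}(s,\cdot))$. The relay uses common randomness for the draw. The sender can therefore reproduce it from the feedback, and no preamble to $k$ is needed. The sender draws the rest of the plan conditionally on these parts as well.

It remains to check that $M_s$ and the indices of layers outside $\mathcal L$ are nearly uniform given $(\Pi_s,h,\Xi_{s,\mathcal L})$. The assumptions give $\Delta(\mathcal L)=0$. The extra conditioning therefore replaces $\Delta(\mathcal A_b)$ in (10) by $\Delta(\mathcal A_b\cup\mathcal L)\ge0$. For sets containing $M_s$, the entropy now exceeds the rate by at least $|\mathcal J\setminus\mathcal L|\ge1$. So Lemma 1(b) applies again, and the rest of the proof is unchanged. ∎

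*Proof of Proposition 1:* (a) Write $U_k$ for the variable called $V_k$ in [3]. There, $(X_1,U_1)$ and $(X_2,U_2)$ are independent, $X_0$ may depend on both, and $\hat Y_k$ is drawn from $p(\hat y_k|x_k,u_k,y_k)$. Set

$$R_0=I(X_0;Y_0,\hat Y_1,\hat Y_2|X_1,X_2,U_1,U_2),\qquad d_k=I(U_k;Y_k|X_k),$$

$$e_k=I(\hat Y_k;Y_k|X_k,U_k),\qquad g_k=I(U_k,\hat Y_k;Y_0|X_k)-e_k.$$

The rate of [3, Theorem 2] is $R_0+R_{21}+R_{22}$, and the constraints [3, (6)–(8)] imply

$$\begin{gathered}R_{2k}\le d_k,\qquad R_{2k}\le I(X_k;Y_0,X_{3-k})+g_k,\\ R_{21}+R_{22}\le I(X_1,X_2;Y_0)+g_1+g_2.\end{gathered}\tag{14}$$

Theorem 1 of [3] corresponds to constant $U_k$ and $R_{21}=R_{22}=0$.

Choose $\Theta_k=(X_k,U_k,\hat Y_k)$. Then $\Delta(\mathcal A)=\sum_{k\in\mathcal A}d_k\ge0$ and $f(\{1,2\})=R_0+d_1+d_2$. Also $r_k+d_k=H(\Theta_k)-e_k$. By (9) and the chain rule,

$$f(\{2\})=R_0+d_2+I(\Theta_1;\Theta_2,Y_0)-e_1\ge R_0+d_2+I(X_1;Y_0,X_2)+g_1,$$

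$$\begin{aligned}f(\emptyset)&=R_0+H(\Theta_1)+H(\Theta_2)-H(\Theta_1,\Theta_2|Y_0)-e_1-e_2\\&\ge R_0+I(X_1,X_2;Y_0)+g_1+g_2.\end{aligned}$$

The bound for $f(\{1\})$ is symmetric. By (14), all four values are at least $R_0+R_{21}+R_{22}$.

If relay $k$ is unreachable, then $p(y_k|x)$ does not depend on $x_0$, so $d_k=0$. Moving $U_k$ into $V_k$ then leaves $r_k$, $\Delta$ and $f$ unchanged, and Remark 2 applies.

(b) Theorems 1 and 2 of [8] are included in its Theorem 3. That theorem uses p.m.fs

$$p(v_0,u_0)\prod_kp(x_k|v_0)\,p(u_k|v_0,u_0,x_k),$$

with $X_0$ depending on all these variables, and compressions $p(\hat y_k|v_0,u_0,u_k,x_k,y_k)$. Let $\iota=\min_kI(U_0;Y_k|V_0,X_k)$. Its rate is the minimum of $I(T;Y_0)-I(\hat Y;Y|T,Y_0)$ and, over all sets $\mathcal A$ of relays, of

$$\begin{aligned}&I(T;\hat Y_{\mathcal A},Y_0|V_0,U_0,X_{\mathcal A},U_{\mathcal A})-I(\hat Y_{\mathcal A^c};Y_{\mathcal A^c}|T,\hat Y_{\mathcal A},Y_0)\\&\quad+\iota+\sum_{k\in\mathcal A}I(U_k;Y_k|V_0,U_0,X_k).\end{aligned}\tag{15}$$

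Take $\mathcal J_k=\{0,k\}$, $\Theta_0=(V_0,U_0,\emptyset)$ and $\Theta_k=((V_0,X_k),(U_0,U_k),\hat Y_k)$, with

$$r_0=H(V_0,U_0)-\iota,\qquad r_k=H(X_k|V_0)+H(U_k,\hat Y_k|V_0,U_0,X_k,Y_k).$$

For $\mathcal E=\{0\}$, $\{k\}$ and $\{0,k\}$, the right side of (6) is $0$, $r_k$ and $r_k+H(V_0)+H(U_0|V_0,X_k,Y_k)$, respectively. The last is at most $r_0+r_k$, so (6) holds.

Now $\Delta(\{0\}\cup\mathcal A)$ is the second line of (15), which is nonnegative, and $f(\{0\}\cup\mathcal A)$ is all of (15). For nonempty $\mathcal A$, omitting layer 0 increases both by $r_0$. The remaining term of Wu's minimum is $f(\emptyset)$.

For [7], write $V'_k$ for its variable $V_k$. Its p.m.fs are $p(x_0,v',u)\prod_kp(x_k|v'_k)$, with compressions $p(\hat y_k|x_k,u_k,v_k',y_k)$. Choose $\Theta_k=((V_k',X_k),U_k,\hat Y_k)$. Then

$$\Delta(\mathcal A)=H(V'_{\mathcal A},U_{\mathcal A})-\sum_{k\in\mathcal A}\big[H(V_k')+H(U_k|V_k',X_k,Y_k)\big],$$

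and the side condition of [7] says that this is positive for nonempty $\mathcal A$. The rate of [7] is a minimum over pairs of sets. When both sets equal $\mathcal A^c$, the term is

$$\begin{aligned}&I(X_0,V'_{\mathcal A^c};U_{\mathcal A},X_{\mathcal A},\hat Y_{\mathcal A},Y_0|V'_{\mathcal A})+I(X_{\mathcal A^c},U_{\mathcal A^c};\hat Y_{\mathcal A},Y_0|X_0,X_{\mathcal A},V',U_{\mathcal A})\\&-I(\hat Y_{\mathcal A^c};Y_{\mathcal A^c}|T,\hat Y_{\mathcal A},Y_0)\\&-\sum_{k\in\mathcal A}\big[I(U_k;X,V',U_{\mathcal A[k]}|V_k',X_k,Y_k)+I(V'_k;V'_{\mathcal A[k]})\big],\end{aligned}$$

where $\mathcal A[k]=\{j\in\mathcal A:j<k\}$. Put $c=H(U_{\mathcal A}|V'_{\mathcal A})-H(U_{\mathcal A}|X_0,V')$. By the chain rule, the first line equals $I(T;\hat Y_{\mathcal A},Y_0|V_{\mathcal A},U_{\mathcal A})+c$, and the last sum equals $c-\Delta(\mathcal A)$. The term is therefore $f(\mathcal A)$, so the rate of [7] is at most $\min_{\mathcal A}f(\mathcal A)$. ∎

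*Proof of Theorem 3:*

***Achievability:*** Fix $Q=(Q_1,Q_2)$ and $\rho_1,\rho_2\ge0$ satisfying (8). Let $X',E_1,E_2,X_1,X_2$ be independent and uniform. Apply Theorem 2 with $\mathcal J_k=\{0,k\}$ and

$$\begin{aligned}\Theta_0&=(\emptyset,\emptyset,Q_1),&r_0&=H(Q_1|S),\\ \Theta_1&=(X_1,E_1,Q_1),&r_1&=C_1+I(Q_1;S|\tilde S),\\ \Theta_2&=(X_2,E_2,Q),&r_2&=C_2+H(Q_2|Q_1,S).\end{aligned}$$

For $\mathcal E=\{0\},\{k\},\{0,k\}$, the right sides of (6) are $0$, $C_1$, $r_0+r_1$ at relay 1, and $0$, $r_2$, $r_0+r_2$ at relay 2. So (6) holds.

Removing layer 0 from a set that contains another layer only adds $r_0$ to $\Delta$ and $f$, so five sets remain to be checked. With $\gamma=\log|G|-H(Z|Q)$, formula (3) becomes

$$f(\mathcal A)=\gamma+\sum_{k\in\{1,2\}\setminus\mathcal A}C_k-I(Q;S|W_{\mathcal A})+\Delta(\mathcal A).$$

Writing $\eta=I(Q_1;S|\tilde S)$, we obtain the following values.

| $\mathcal A$ | $\Delta(\mathcal A)$ | $f(\mathcal A)-\gamma$ |
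|---|---|---|
| $\emptyset$ | $0$ | $C_1+C_2-I(Q;S)$ |
| $\{0\}$ | $0$ | $C_1+C_2-I(Q_2;S\mid Q_1)$ |
| $\{0,1\}$ | $F_1-\eta$ | $F_1-\eta+C_2-I(Q_2;S\mid Q_1)$ |
| $\{0,2\}$ | $F_2$ | $C_1+F_2$ |
| $\{0,1,2\}$ | $F_1-\eta+F_2$ | $F_1-\eta+F_2$ |

By (8), the middle column is nonnegative and the last column is at least $\rho_1+\rho_2$.

***Converse:*** Consider a code of length $n$ with message $M$, and let $i$ index time. All inputs at time $i$ are functions of $(M,S^{i-1})$. Moreover, $X_1^n$ is a function of $(E_1^n,\tilde S^n)$, and $X_2^n$ is a function of $(E_2^n,S^n)$. Define

$$n\rho_1=H(X_1^n|S^n),\qquad n\rho_2=H(X_2^n|X_1^n,S^n).$$

Since the states are i.i.d.,

$$\begin{aligned}nF_1&\ge H(X_1^n|\tilde S^n)\ge n\rho_1+\sum_iI(X_1^n,S^{i-1};S_i|\tilde S_i),\\ nC_1&\ge H(X_1^n)=n\rho_1+\sum_iI(X_1^n,S^{i-1};S_i),\\ nF_2&\ge H(X_2^n|S^n)\ge n\rho_2,\\ nC_2&\ge H(X_2^n|X_1^n)=n\rho_2+\sum_iI(X_2^n;S_i|X_1^n,S^{i-1}).\end{aligned}\tag{16}$$

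Let $\Omega_i=(X_1^n,X_2^n,S^{i-1})$. Then

$$H(Y_0^n)\le n\log|G|+H(X_1^n,X_2^n)=n(\log|G|+\rho_1+\rho_2)+\sum_iI(\Omega_i;S_i).$$

We also have $H(X_1^n,X_2^n|M)=\sum_iI(M,\Omega_i;S_i)$. Expand the remaining part of $H(Y_0^n|M)$ by the chain rule, and condition its $i$th term further on $(S^{i-1},Z^{i-1})$. This gives

$$\begin{aligned}H(Y_0^n|M)&\ge\sum_i\big[I(M,\Omega_i;S_i)+H(Z_i|M,\Omega_i,Z^{i-1})\big]\\&\ge\sum_i\big[I(\Omega_i;S_i)+H(Z_i|\Omega_i)\big].\end{aligned}$$

The second step uses two facts. Given $S^{i-1}$, the sequence $Z^{i-1}$ is independent of $(M,\Omega_i,Z_i)$. Also, the Markov chain $(M,\Omega_i)-S_i-Z_i$ implies $I(M;S_i|\Omega_i)\ge I(M;Z_i|\Omega_i)$.

Subtracting the two bounds yields

$$\frac1nI(M;Y_0^n)\le\log|G|+\rho_1+\rho_2-\frac1n\sum_iH(Z_i|\Omega_i).$$

Let $\tau$ be an independent uniform time index, and put $(Z,S)=(Z_\tau,S_\tau)$, $Q_1=(\tau,X_1^n,S^{\tau-1})$ and $Q_2=X_2^n$. Then $Q-S-Z$ is a Markov chain, and (16) becomes (8). Fano's inequality gives the converse to (7). ∎

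*Proof of Theorem 4:* Let $G=\mathbb F_2^m$. Let $\tilde S=(\tilde S^{(l)})_{l\in\mathbb Z_m}$ consist of $m$ independent uniform words of $G$, and let $J$ be independent of them and uniform on $\mathbb Z_m$. Set

$$S=(\tilde S,J),\quad Z=\tilde S^{(J)},\quad F_1=\log m,\quad C_1=m,\quad F_2=1,\quad C_2=0.$$

Relay 1 thus sees $m$ candidates for the noise and has room to forward one. Only relay 2 sees which candidate is the right one. A noise selected in this way appears, for another purpose, in [10, Sec. IV].

(a) The variable $X'+Z$ is uniform and independent of $X$. Hence $I(X;Y_0)\le m$ for every input law, and the cut-set bound gives $C_{\rm fb}\le m$.

In Theorem 1, take independent uniform inputs, $\Theta_1=(X_1,E_1,Z)$, and $\Theta_2$ constant. This has the form (1), because $Z$ is a function of $Y_2$. Relay 2 then affects neither $\Delta$ nor $f$, and

$$\Delta(\{1\})=\log m-H(Z|\tilde S)\ge0,\qquad f(\emptyset)=m,\qquad f(\{1\})=m+\Delta(\{1\}).$$

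(b) Without feedback, $X_0^n$ is a function of $M$. The selector sequence $J^n$ is independent of $(M,\tilde S^n,X_1^n)$, and $I(M;X_1^n|E_1^n,J^n)=0$. Revealing $(E_1^n,J^n)$ to the receiver gives

$$I(M;Y_0^n)\le n\log m+nm-H(Z^n|M,X_1^n,J^n)=n\log m+I(Z^n;X_1^n|M,J^n).$$

For $l\in\mathbb Z_m$, let $\mathbf Z_l=(\tilde S_i^{(J_i+l)})_{i\le n}$, so that $\mathbf Z_0=Z^n$. These $m$ sequences are independent given $(M,J^n)$. Therefore

$$\sum_lI(\mathbf Z_l;X_1^n|M,J^n)\le H(X_1^n)\le nm.$$

Shifting every $J_i$ by $l$ does not change the law of $(M,\tilde S^n,X_1^n,J^n)$, so the $m$ terms are equal. Each is thus at most $n$, and Fano's inequality gives $C_{\rm nf}\le1+\log m$.

(c) Let $\mathcal A=\mathcal J_1$, $\alpha=I(W_{\mathcal A};\tilde S|T)$ and $\beta=I(W_{\mathcal A};Z|T)$. The state $S$ is independent of $T$, and the Markov assumption makes $J$ independent of $(T,\tilde S,W_{\mathcal A})$. Since the words are independent,

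$$\beta\le I(W_{\mathcal A};Z|T,J)=\frac1m\sum_lI(W_{\mathcal A};\tilde S^{(l)}|T)\le\frac\alpha m.$$

Also $I(W;Y|T,Y_0)\ge I(W_{\mathcal A};S|T,Z)=\alpha-\beta$. By (9),

$$f(\emptyset)\le m-(\alpha-\beta)\le m-(m-1)\beta.\tag{17}$$

Next, (6) with $\mathcal E=\mathcal J_1$ gives

$$H(\Theta_{\mathcal A})-r(\mathcal A)\le I(U_{\mathcal A},W_{\mathcal A};Y_1|V_{\mathcal A})\le I(T,W_{\mathcal A};E_1,\tilde S)\le\log m+\alpha.$$

Since $X_1$ is a function of $V_{\mathcal A}$ and $X_2$ is constant, $H(Y_0|\Theta_{\mathcal A})\le m=H(Y_0|T)$. Using (9) again,

$$\begin{aligned}f(\mathcal A)&=H(\Theta_{\mathcal A})-r(\mathcal A)+H(Y_0|\Theta_{\mathcal A})-H(Y_0|T)-I(W;Y|T,Y_0)\\&\le\log m+\beta.\end{aligned}\tag{18}$$

If $\beta\le1$, then (18) is at most $1+\log m$. If $\beta>1$, then (17) is less than 1. This proves the bound. Every choice made in the proof of Proposition 1 satisfies the Markov assumption, so the bound applies to those rates. ∎

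## V. CONCLUSION

Feedback from the relays lets the sender decide what each relay should describe, as well as help to transmit the description. For connected networks with any number of relays, we obtained a single-letter rate that uses both possibilities and includes the rates of [3], [7] and [8]. It is the capacity of nested modulo-sum two-relay networks, where it can be exponentially larger than those rates and than the capacity without feedback. The capacity of the general network with relays-transmitter feedback remains open.

## REFERENCES

[1] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 5, 1979.

[2] Y. Gabbai and S. I. Bross, "Achievable rates for the discrete memoryless relay channel with partial feedback configurations," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, 2006.

[3] M. A. Tebbi, M. Ahmadian Attari, M. Mirmohseni, and M. R. Aref, "Achievable rates for a two-relay network with relays-transmitter feedbacks," arXiv:1111.2430.

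[4] S. H. Lim, Y.-H. Kim, A. El Gamal, and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, vol. 57, no. 5, 2011.

[5] M. H. Yassaee and M. R. Aref, "Slepian–Wolf coding over cooperative relay networks," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011.

[6] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode-forward for relay networks," arXiv:1510.00832.

[7] S.-H. Lee and S.-Y. Chung, "Noisy network coding with partial DF," arXiv:1505.05435.

[8] Y. Wu, "Achievable rates for discrete memoryless multicast networks with and without feedback," arXiv:1504.04515.

[9] O. Shayevitz and M. Wigger, "On the capacity of the discrete memoryless broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[10] O. Kosut, M. Effros, and M. Langberg, "On the benefit of cooperation in relay networks," arXiv:2202.01878.

[11] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," arXiv:1203.0730.

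[12] A. S. Avestimehr, S. N. Diggavi, and D. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[13] M. Aleksic, P. Razaghi, and W. Yu, "Capacity of a class of modulo-sum relay channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 3, 2009.

[14] H. H. Permuter and T. Weissman, "Cascade and triangular source coding with side information at the first two nodes," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[15] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.
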